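\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dynamic Regret for Every Comparator Class\\ in Online Least-Squares and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal dynamic regret for curved losses has been obtained for one measure of non-stationarity at a time. This paper treats an arbitrary class of comparison sequences. For exp-concave and for strongly convex losses in any fixed dimension, we show that the minimax regret equals $\inf_r\{\log N(r)+b(r)\}$ up to constant factors, where $N$ is the Euclidean covering number of the class and $b$ is its local Rademacher complexity. We give a single proper algorithm that attains this value for every class. For every convex class it runs in polynomial time, given a solver for offline convex programs. As a consequence, we characterize all attainable trade-offs between static and dynamic regret. For scalar least-squares, including online isotonic regression on any partial order, the algorithm is minimax optimal up to an absolute constant. For exp-concave losses we also give a martingale formula that is accurate within a factor of $4$ in every dimension.
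\end{abstract}

\section{Introduction}

An online learner repeatedly commits to a point $\theta_t$ of a convex set $\cS\subset\bbR^n$, is shown a loss $f_t$, and pays $f_t(\theta_t)$. Its \emph{dynamic regret} against a sequence $z=(z_1,\dots,z_T)\in\cS^T$ is
\[
\cR_d(z)=\sum_{t=1}^T f_t(\theta_t)-\sum_{t=1}^T f_t(z_t).
\]
No learner does well against all sequences, so one fixes a class $\cZ\subset\cS^T$ that models how the environment may move. Constant sequences give \emph{static regret}. The most studied alternative is the class with path length $\sum_t\|z_t-z_{t-1}\|\le V$ \cite{zinkevich}.

For exp-concave and strongly convex losses, Yuan and Lamperski \cite{yuan} obtained regret $O(\log T+\sqrt{TV})$ from forgetting factors. They studied how static regret trades against dynamic regret, and left the optimal rate open. Baby and Wang \cite{baby21,baby22} showed that it is $T^{1/3}V^{2/3}$ up to logarithms. Proper learning on general domains and the dependence on $n$ were then addressed in \cite{zhang25,wang26a,wang26b,li26}. Second differences were treated in \cite{baby23}, and differences of every fixed order in \cite{wang26b}. For monotone sequences, \cite{kotlowski} gives an efficient algorithm with regret $O(T^{1/3}\log^{2/3}T)$ and a lower bound of $\Omega(T^{1/3})$. For the non-convex class of recurring comparators, \cite{assos} exhibits a gap between optimal and efficiently attainable regret. These analyses all use the structure of their particular classes.

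General theories exist for neighboring problems. For absolute loss, the minimax regret against a set of scalar sequences is its Rademacher complexity \cite{cbl99}, and random playout attains it efficiently \cite{rss}. For squared loss, \cite{rs14} gives non-constructive bounds through sequential complexities, and \cite{gg15} gives a chaining algorithm with an efficient version for H\"older classes. The closest result to ours is due to Mourtada \cite{mourtada}. He characterized the regret of Gaussian probability assignment by global covering numbers and local Gaussian widths. Our formula has the same shape, with Rademacher widths, and it covers whole families of losses. To our knowledge, no efficient algorithm was known to be minimax optimal for all convex classes, even for scalar squared loss.

Our contributions are as follows.
\begin{enumerate}
\item We determine the minimax dynamic regret of every class, for both families of losses, up to factors that depend only on $n$ (Theorem~\ref{thm:char}). No logarithm is lost, and no regularity of the class is assumed.
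\item We give one algorithm that attains this regret, and that reduces to polynomially many offline convex programs when the class is convex (Theorems~\ref{thm:alg} and~\ref{thm:opt}). It needs no knowledge of the rate and never builds a cover. The main idea is to replace the exponentially large cover by a log-concave distribution over $\ell_1$ regularizers.
\item We characterize the functions $\rho$ for which $\cR_d(z)=O(\rho(z))$ can hold for all $z$ simultaneously (Theorem~\ref{thm:trade}).
\item For exp-concave losses we give a formula with constants independent of $n$, and a reduction from vector to scalar classes (Theorems~\ref{thm:mart} and~\ref{thm:tensor}).
\end{enumerate}

\paragraph{Notation.}
Sequences are identified with vectors in $\bbR^m$, where $m=nT$. The Euclidean norm is $\|\cdot\|$, and $B(\mu,r)$ is a closed Euclidean ball. The array $\epsilon=(\epsilon_1,\dots,\epsilon_T)$ has $m$ independent uniform signs as entries. Logarithms are natural, and $C$ denotes absolute constants. For a nonempty compact $\cZ\subset\bbR^m$, let $N(\cZ,r)$ be the least number of balls of radius $r$, centered in $\cZ$, that cover $\cZ$. Define
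\[
b(\cZ,r)=\sup_{\mu\in\cZ}\ \bbE\max_{z\in\cZ\cap B(\mu,r)}\ip{\epsilon}{z-\mu},
\qquad
\Gamma(\cZ)=\inf_{r>0}\{\log N(\cZ,r)+b(\cZ,r)\}.
\]
We omit $\cZ$ when it is clear. Compactness loses nothing, since regret is continuous in $z$.

\section{Anchored Perturbed Leader Algorithm}

The set $\cS$ is compact and convex, with $\|x\|\le D$ on $\cS$. The losses are convex and differentiable, with $\|\nabla f_t\|\le G$ on $\cS$. The horizon is known, and $f_t$ is revealed in full after round $t$. We consider two cases.
\begin{enumerate}
\item The losses are $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave, and $\alpha GD\le1$. Set $\eta=\alpha$.
\item The losses are $\ell$-strongly convex and $24\ell D\le G$. Set $\eta=\ell/G^2$.
\end{enumerate}
For upper bounds, the two numerical conditions can always be met by lowering $\alpha$ or $\ell$. In the second case the losses are also $\eta$-exp-concave \cite{yuan}.

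We multiply losses by $\eta$ and points by $\eta G$. \emph{From now on, $G=\eta=1$ and $\cS\subset B(0,1)$. In the strongly convex case, $\ell=1$ and $\cS\subset B(0,1/24)$.} In the original units, $\Gamma$ reads $\inf_r\{\eta^{-1}\log N(r)+G\,b(r)\}$.

Let $\cR^{\rm exp}(\cZ)$ and $\cR^{\rm sc}(\cZ)$ be the minimax values of $\max_{z\in\cZ}\cR_d(z)$ in the two cases. It suffices to consider deterministic learners, because by convexity a randomized learner can be replaced by its mean prediction.

The building block is a random playout step in the style of \cite{rss}. For a compact $A\subset\cS^T$, a continuous function $\psi$, and $1\le t\le T+1$, let
\begin{equation}\label{eq:U}
U_t=\bbE\max_{z\in A}\Big[\psi(z)-\sum_{s<t}f_s(z_s)+3\sum_{s\ge t}\ip{\epsilon_s}{z_s}\Big].
\end{equation}

\begin{lemma}\label{lem:step}
Let $\hat z\in A$, a function of $(\epsilon_s)_{s>t}$, maximize up to error $\delta\ge0$ the bracket in \eqref{eq:U} with the term $3\ip{\epsilon_t}{z_t}$ removed. Then $x_t=\bbE\hat z_t$ lies in $\cS$ and
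\[
f_t(x_t)\le U_t-U_{t+1}+\delta .
\]
\end{lemma}

\begin{proof}
Convexity of $\cS$ gives $x_t\in\cS$. Let $F(v)$ be the right side of \eqref{eq:U} with $3\epsilon_t$ replaced by $v\in\bbR^n$, and let $H(v)=F(v)-F(0)-\ip{v}{x_t}$. Then $H$ is convex and $H(0)=0$. Evaluating at $\hat z$ shows that $H\ge-\delta$. With $g=\nabla f_t(x_t)$, convexity of $f_t$ gives
\[
U_{t+1}\le F(0)+H(-g)-f_t(x_t),\qquad\text{while}\qquad U_t=F(0)+\bbE H(3\epsilon_t).
\]
Let $\ip{w}{v}-\beta$ be an affine minorant of $H$ that is tight at $v=-g$. Since $H(0)=0$, we have $\beta\ge0$. Hence $H(v)\ge\max\{\ip wv,0\}-\beta-\delta$. Khintchine's inequality $\bbE|\ip{w}{\epsilon_t}|\ge\|w\|/\sqrt2$ \cite{lo94} now gives
\[
\bbE H(3\epsilon_t)\ge\tfrac{3}{2\sqrt2}\|w\|-\beta-\delta\ge\ip{w}{-g}-\beta-\delta=H(-g)-\delta.\qedhere
\]
\end{proof}

Lemma~\ref{lem:step} makes no use of curvature, so it is effective only on small sets. To localize it, let $p(a)=2^{-m}e^{-\|a\|_1}$ be the Laplace density on $\bbR^m$. For each \emph{anchor} $a\in\bbR^m$, write $U_t(a)$ and $x_t(a)$ for the quantities above with
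\[
A=\cZ,\qquad \psi(z)=18\log p(a-z),
\]
and with maximizers chosen measurably. Algorithm~\ref{alg:main} averages over all anchors. It weights an anchor by its potential $U_t(a)$, rather than by the loss its predictions have incurred. The potential is concave in $a$ when $\cZ$ is convex, and this makes the average computable.

\begin{algorithm}[h]
\caption{Anchored Perturbed Leader}\label{alg:main}
\begin{algorithmic}
\STATE Given a compact class $\cZ\subset\cS^T$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_t(a)=e^{U_t(a)/18}/\Phi_t$, where $\Phi_t=\int e^{U_t(a)/18}\,da$.
\STATE Play $\theta_t=\int x_t(a)\pi_t(a)\,da$ and observe $f_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} plays in $\cS$. For all $z\in\cZ$ and all $r>0$,
\[
\cR_d(z)\le 36\big(\log N(r)+b(r)+4r^2\big).
\]
Suppose that $\cZ$ is convex and $\delta\in(0,1)$. Then a randomized implementation meets this bound, up to an additive $\delta$, with probability at least $1-\delta$. It uses $\mathrm{poly}(n,T,1/\delta)$ arithmetic operations and calls to a solver that returns feasible maximizers, with inverse polynomial error, of the concave programs in \eqref{eq:U} and Lemma~\ref{lem:step}.
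\end{theorem}

The ellipsoid method is a polynomial-time solver under the usual oracle assumptions. We prove the regret bound here and describe the implementation in the Appendix. The essential step is to bound the initial potential.

\begin{lemma}\label{lem:phi}
For every $r>0$, $\ \Phi_1\le N(r)^2\exp(2b(r)+8r^2)$.
\end{lemma}

\begin{proof}
Cover $\cZ$ by $N(r)$ sets $A_j=\cZ\cap B(\mu_j,r)$ with $\mu_j\in\cZ$. Put
\[
Y_j(\epsilon)=\max_{z\in A_j}\ip{\epsilon}{z-\mu_j}\ge0,\qquad p_j(a)=p(a-\mu_j),\qquad q_j(a)=\max_{z\in A_j}p(a-z).
\]
A convex $r$-Lipschitz function $Y$ of independent signs satisfies $\bbE e^{\lambda(Y-\bbE Y)}\le e^{2\lambda^2r^2}$ for $\lambda\ge0$ \cite[Chapters 5--6]{blm}. Hence
\[
\bbE e^{2Y_j}\le M:=\exp(2b(r)+8r^2).
\]

Fix $a$ and let $k$ maximize $q_k(a)$. Subtracting the mean-zero term $\ip{\epsilon}{\mu_k}/6$ gives
\[
U_1(a)/18=\bbE\max_{z\in\cZ}\big[\log p(a-z)+\ip{\epsilon}{z-\mu_k}/6\big].
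\]
By Jensen's inequality, Cauchy--Schwarz, and $\bbE e^{\ip{\epsilon}{v}}\le e^{\|v\|^2/2}$,
\[
e^{U_1(a)/18}\le\sum_jq_j(a)\,\bbE e^{(Y_j+\ip{\epsilon}{\mu_j-\mu_k})/6}
\le M^{1/2}\sum_jq_j(a)\,e^{\|\mu_j-\mu_k\|^2/36}.
\]
As in the analysis of minimum complexity estimators \cite{barroncover}, we use $q_j\le\sqrt{q_jq_k}$ and then sum over all $k$:
\begin{equation}\label{eq:pairs}
\Phi_1\le M^{1/2}\sum_{j,k}e^{\|\mu_j-\mu_k\|^2/36}\int\sqrt{q_jq_k}.
\end{equation}

Let $\sigma$ be the sign vector of $a-\mu_j$. Then $\|a-z\|_1\ge\|a-\mu_j\|_1-\ip{\sigma}{z-\mu_j}$, so $q_j\le p_je^{Y_j(\sigma)}$. Under $p_j$ the vector $\sigma$ is uniform, and therefore $\int q_j^2/p_j\le M$. H\"older's inequality with exponents $2,4,4$ gives
\[
\int\sqrt{q_jq_k}=\int(p_jp_k)^{1/4}\Big(\frac{q_j^2}{p_j}\Big)^{1/4}\Big(\frac{q_k^2}{p_k}\Big)^{1/4}
\le M^{1/2}\Big(\int\sqrt{p_jp_k}\Big)^{1/2}.
\]
The last integral factors over coordinates. A coordinate in which $\mu_j$ and $\mu_k$ differ by $d\in[0,2]$ contributes $(1+d/2)e^{-d/2}\le e^{-d^2/16}$. Thus $\int\sqrt{q_jq_k}\le M^{1/2}e^{-\|\mu_j-\mu_k\|^2/32}$, and \eqref{eq:pairs} is at most $N(r)^2M$.
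\end{proof}

The Laplace density is used because its score is a vector of signs. Gaussian anchors would produce Gaussian widths, which can exceed $b(r)$ by a factor of order $\sqrt{\log m}$.

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:alg}]
Lemma~\ref{lem:step} and the concavity of $e^{-f_t/18}$ give
\[
\frac{\Phi_{t+1}}{\Phi_t}\le\int e^{-f_t(x_t(a))/18}\pi_t(a)\,da\le e^{-f_t(\theta_t)/18}.
\]
Since $p$ integrates to one, $\Phi_{T+1}\ge\exp(-\sum_tf_t(z_t)/18)$ for each $z\in\cZ$. Hence $\cR_d(z)\le18\log\Phi_1$, and Lemma~\ref{lem:phi} applies.
\end{proof}

\section{From Geometry to Minimax Regret}

This section shows that $\Gamma$ is the minimax regret, and then that Algorithm~\ref{alg:main} attains it. We use the following standard fact \cite[Section 3.3]{cbl06}. For $1$-exp-concave losses, the exponentially weighted average of learners with prior weights $w_i$ incurs at most $\log(1/w_i)$ more total loss than learner $i$.

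\begin{theorem}\label{thm:char}
For every nonempty compact $\cZ\subset\cS^T$,
\[
\frac{\Gamma(\cZ)}{86\sqrt n}\le\cR^{\rm exp}(\cZ)\le3\Gamma(\cZ),
\qquad
\frac{\Gamma(\cZ)}{1570\,n}\le\cR^{\rm sc}(\cZ)\le3\Gamma(\cZ).
\]
\end{theorem}

\begin{proof}
Cover $\cZ$ by $N(r)$ sets $A_j$ as above. On each of them, run the learner of Lemma~\ref{lem:step} with $\psi=0$ and $\delta=0$. By telescoping, its regret against $A_j$ is at most $U_1\le3b(r)$. Aggregating with uniform prior, a two-level scheme as in \cite{gg15}, adds $\log N(r)$. The lower bounds follow from Lemmas~\ref{lem:exp} and~\ref{lem:sc} below.
\end{proof}

Both lower bounds turn a learner into an estimator of the comparison sequence, and then use a version of Fano's method (compare \cite{yangbarron}).

\begin{lemma}\label{lem:fano}
Let $Q$ and $(P_z)_{z\in\cZ}$ be probability measures, and let $\hat z$ be a random vector. Suppose that $\KL(P_z\|Q)\le\kappa$ and $\bbE_{P_z}\|\hat z-z\|^2\le r^2/16$ for all $z\in\cZ$. Then $\log N(r)\le6\kappa$.
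\end{lemma}

\begin{proof}
Take a maximal subset of $\cZ$ with pairwise distances above $r$. Its size $J$ is at least $N(r)$, and we may assume $J\ge2$. For its points $z$, the events $\{\|\hat z-z\|\le r/2\}$ are disjoint, and each has $P_z$-probability at least $3/4$. One of them has $Q$-probability at most $1/J$. By data processing,
\[
\kappa\ge\tfrac34\log\tfrac{3J}{4}+\tfrac14\log\tfrac{J}{4(J-1)}\ge\tfrac16\log J.
\]
For the last step, the middle expression exceeds $0.13$ when $J=2$, and exceeds $\frac34\log J-0.57$ when $J\ge3$.
\end{proof}

In the next two proofs, $u_t=\epsilon_t/(2\sqrt n)$. Thus $\|u_t\|=1/2$ and $\bbE\ip{u_t}{v}^2=\|v\|^2/(4n)$.

\subsection{Exp-concave case}

\begin{lemma}\label{lem:exp}
Suppose that a learner has regret at most $R>0$ against $\cZ$ for exp-concave losses. Then for every $r>0$,
\begin{equation}\label{eq:width}
R\ge\frac{b(r)}{32\sqrt n}-\frac{r^2}{256n}.
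\end{equation}
At $r^2=384nR$ we have $\log N(r)\le6R$ and $b(r)\le80\sqrt n\,R$.
\end{lemma}

\begin{proof}
Fix $\mu\in\cZ$ and use the admissible losses $f_t(\theta)=-\log(1+\frac18\ip{u_t}{\theta-\mu_t})$. By Jensen's inequality, the learner's expected loss is nonnegative. Let $s_t=\ip{u_t}{z_t-\mu_t}\in[-1,1]$, take all maxima over $z\in\cZ\cap B(\mu,r)$, and put $\beta=\bbE\max\sum_ts_t$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
R\ge\frac\beta8-\frac1{64}\,\bbE\max\sum_ts_t^2 .
\]
Let $\sigma_t$ be new independent signs. Symmetrization, followed by the contraction principle \cite[Chapter 11]{blm} for the $2$-Lipschitz map $s\mapsto s^2$, gives
\[
\bbE\max\sum_ts_t^2\le\frac{r^2}{4n}+2\,\bbE\max\sum_t\sigma_ts_t^2\le\frac{r^2}{4n}+4\beta .
\]
So $R\ge\beta/16-r^2/(256n)$. The supremum of $\beta$ over $\mu$ is $b(r)/(2\sqrt n)$. This proves \eqref{eq:width} and the bound on $b(r)$.

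For the covering number, use $f_t(\theta)=-\log(1+\ip{u_t}{\theta})$, which is also admissible. Define two laws on sign arrays by
\[
P_z=2^{-m}\prod_t(1+\ip{u_t}{z_t}),\qquad Q=2^{-m}\prod_t(1+\ip{u_t}{\theta_t}).
\]
Then $\log(P_z/Q)=\cR_d(z)\le R$, so $\KL(P_z\|Q)\le R$. Relative entropy dominates the squared distance between the square roots of the densities, and $(\sqrt{1+s}-\sqrt{1+s'})^2\ge(s-s')^2/6$ for $|s|,|s'|\le1/2$. The chain rule therefore gives
\[
\KL(P_z\|Q)\ge\frac{1}{24n}\,\bbE_{P_z}\|\theta-z\|^2 .
\]
Apply Lemma~\ref{lem:fano} with $\hat z=\theta=(\theta_1,\dots,\theta_T)$.
\end{proof}

\subsection{Strongly convex case}

\begin{lemma}\label{lem:sc}
Suppose that a learner has regret at most $R>0$ against $\cZ$ for all admissible losses of the form $f_t(\theta)=\frac12\|\theta-y_t\|^2$. At $r^2=32R$ we have $\log N(r)\le1536\,nR$ and $b(r)\le34\sqrt n\,R$.
\end{lemma}

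\begin{proof}
Every $y_t$ below is within $1/2$ of $\cS$, so the gradients have norm at most $1$. First take $y_t=\mu_t+u_t$ with $\mu\in\cZ$. The learner's expected loss is at least that of $\mu$. Hence $R\ge b(r)/(2\sqrt n)-r^2/2$, which is the second claim.

Next let $\varphi(\xi)=(n+\|\xi\|^2)^{1/2}$, $g_t=\frac12\nabla\varphi(\xi_t)$, and $y_t=\theta_t-g_t$. Under $Q$, the $\xi_t$ are independent standard Gaussian vectors. Under $P_z$, the conditional mean of $\xi_t$ is shifted to $v_t=16\sqrt n\,\Delta_t$, where $\Delta_t=\theta_t-z_t$. Since $\|\Delta_t\|\le1/12$, we have $\|v_t\|^2\le2n$.

Let $\xi$ be standard Gaussian, $\|v\|^2\le2n$ and $s\in[0,1]$. Then $\bbE\varphi(\xi+sv)^2\le4n$. Since $\nabla^2\varphi\succeq n\varphi^{-3}I$, Jensen's inequality gives $\bbE\nabla^2\varphi(\xi+sv)\succeq I/(8\sqrt n)$. Integrating over $s$ and using $\bbE\nabla\varphi(\xi)=0$, we get
\[
\bbE\ip{\nabla\varphi(\xi+v)}{v}\ge\|v\|^2/(8\sqrt n).
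\]
So under $P_z$, the conditional mean of $\ip{g_t}{\Delta_t}$ is at least $\|\Delta_t\|^2$. The regret in round $t$ is $\ip{g_t}{\Delta_t}-\frac12\|\Delta_t\|^2$, and therefore $\bbE_{P_z}\|\theta-z\|^2\le2R$. Finally, $\KL(P_z\|Q)=\frac12\bbE_{P_z}\sum_t\|v_t\|^2\le256nR$. Apply Lemma~\ref{lem:fano}.
\end{proof}

\subsection{Optimality of the algorithm}

Theorem~\ref{thm:alg} has a term $r^2$ that is absent from $\Gamma$. The lower bound shows that this term costs only a constant factor.

\begin{theorem}\label{thm:opt}
For every class $\cZ$ and every $n$, Algorithm~\ref{alg:main} has regret at most $C\,\Gamma(\cZ)$.
\end{theorem}

\begin{proof}
View $\cZ$ as a class of scalar sequences of length $m$ in $[-1,1]$. This does not change $N$, $b$ or $\Gamma$. By Theorem~\ref{thm:char}, every $R>3\Gamma(\cZ)$ is attained in this scalar game. Lemma~\ref{lem:exp} with $n=1$ gives a radius with $r^2=384R$ and $\log N(r)+b(r)\le86R$. Insert it in Theorem~\ref{thm:alg} and let $R\downarrow3\Gamma(\cZ)$.
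\end{proof}

In each round, the algorithm and its analysis use only the current index and the set of indices already revealed. Moreover, $\Phi_1$ does not depend on their order. So the bounds still hold when an adversary chooses which unrevealed index comes next. This is the protocol of online isotonic regression \cite{kotlowski}.

\begin{corollary}\label{cor:ls}
Consider the losses $\frac12(\theta-y_t)^2$ with $\theta,y_t\in[0,1]$, and indices presented in adversarial order. Let $\cZ\subset[0,1]^T$ be any compact convex class that contains the constant sequence $1/2$. Then Algorithm~\ref{alg:main} is minimax optimal up to an absolute constant. This covers the monotone functions on every partial order, in polynomial time. For a total order the regret is $O(T^{1/3})$.
\end{corollary}

The proof is in the Appendix. The last statement matches the lower bound of \cite{kotlowski}.

\section{Meta-algorithm}

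A trade-off between static and dynamic regret is a function $\rho:\cS^T\to[1,\infty)$ that assigns a regret budget to each sequence. Call $\rho$ \emph{attainable} if some learner guarantees $\cR_d(z)\le\rho(z)$ for all $z$. Sufficient conditions in terms of sequential complexities were given in \cite{frs}. Here we obtain a condition that is also necessary. For lower semicontinuous $\rho$, define
\[
\Lambda(\rho)=\sup_{s\ge1}\frac{\Gamma(\{\rho\le s\})}{s},\qquad\text{with }\Gamma(\emptyset)=0.
\]
The meta-algorithm runs Algorithm~\ref{alg:main} on each nonempty class $\{\rho\le2^i\}$ for $1\le i\le\lceil\log_2(2T)\rceil$. As in \cite{yuan}, it combines the copies by exponential weights. The prior is proportional to $2^{-i}$.

\begin{theorem}\label{thm:trade}
If $\rho$ is attainable, then $\Lambda(\rho)\le86\sqrt n$ in the exp-concave case, and $\Lambda(\rho)\le1570n$ in the strongly convex case. Conversely, the meta-algorithm guarantees
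\[
\cR_d(z)\le C(1+\Lambda(\rho))\,\rho(z)\qquad\text{for all }z\in\cS^T.
\]
\end{theorem}

\begin{proof}
A learner that attains $\rho$ has regret at most $s$ against $\{\rho\le s\}$, so the first claim follows from Theorem~\ref{thm:char}. For the second, regret never exceeds $2T$, so assume $\rho(z)\le2T$. Take the least $i\ge1$ with $\rho(z)\le2^i$. Then $2^i\le2\rho(z)$, and Theorem~\ref{thm:opt} gives $\cR_d(z)\le C\Lambda(\rho)2^i+i\log2$.
\end{proof}

Suppose that the sublevel sets of $\rho$ are convex, as they are for any increasing function of the path length or of another seminorm. If any learner attains $\rho$, at whatever computational cost, then polynomially many offline convex programs suffice to attain $O(\rho)$ in fixed dimension.

\section{Exp-concave Problems in High Dimension}

The factors $\sqrt n$ and $n$ in Theorem~\ref{thm:char} cannot be removed. For the unit ball with $T=1$, we have $\cR^{\rm exp}\le1$, while $\Gamma$ is of order $\sqrt n$. For constant sequences in $B(0,1/24)$ and large $T$, we have $\cR^{\rm sc}=O(\log T)$, while $\Gamma$ is of order $n\log T$.

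For exp-concave losses the gap disappears if independent signs are replaced by martingales. Let
\[
W(\cZ)=\sup_u\ \bbE\max_{z\in\cZ}\prod_{t=1}^T(1+\ip{u_t}{z_t}),
\]
where $u$ ranges over finitely supported martingale difference sequences with $\|u_t\|\le1/2$. This is a relative of the Shtarkov sum \cite{shtarkov} and of the hedging price in \cite{oc}.

\begin{theorem}\label{thm:mart}
For every class $\cZ$ and every $n$, $\ \log W(\cZ)\le\cR^{\rm exp}(\cZ)\le4\log W(\cZ)$.
\end{theorem}

Classes defined through Euclidean norms can also be bounded in terms of a scalar class. For $\xi\in\bbR^n$, write $z\xi=(\ip{z_t}{\xi})_{t\le T}\in\bbR^T$.

\begin{theorem}\label{thm:tensor}
Let $\|\cdot\|_K$ be a norm on $\bbR^T$ with unit ball $K$, and let $\xi$ be standard Gaussian. If $\bbE\|z\xi\|_K^2\le1$ for all $z\in\cZ$, then
\[
\cR^{\rm exp}(\cZ)\le C\inf_{r>0}\big\{n\log(2N(K,r))+b(K,r)\big\}.
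\]
\end{theorem}

As an example, let $\cS=B(0,1)$ and $V>0$. Let $\cZ_{k,V}$ be the closure of the set of sequences $z_t=\zeta(t/T)$, where $\zeta:[0,1]\to\cS$ is smooth and $\int\|\zeta^{(k)}\|\le V$. For $k=1$ this is the path length class.

\begin{corollary}\label{cor:k}
Let $h=(V^2T/n^2)^{1/(2k+1)}$. There is a constant $C_k$ such that, if $T\ge C_kn^2\max\{n,h\}$, then up to factors depending only on $k$,
\[
\cR^{\rm exp}(\cZ_{k,V})\asymp n\log T+n^{\frac{2k-1}{2k+1}}\,T^{\frac1{2k+1}}\,V^{\frac2{2k+1}}.
\]
\end{corollary}

For $k=1$ this agrees with the factor $n^{1/3}$ found in \cite{li26}. The three proofs are in the Appendix.

\section{Conclusion}

In fixed dimension, covering numbers and local Rademacher complexity determine the minimax dynamic regret of every comparator class under curved losses, and with it every attainable trade-off. One algorithm attains these values, in polynomial time for convex classes. We have not optimized its constants or the degree of the polynomial. The learners behind Theorems~\ref{thm:mart} and~\ref{thm:tensor} are not claimed to be efficient. It remains open whether polynomial time is compatible with a dimension-free optimality factor for all convex classes.

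\appendix
\section*{Appendix}

\paragraph{Proof of the running time in Theorem~\ref{thm:alg}:}
Define $x_t(a)$ through a deterministic solver with error $\delta/(2T)$. By Lemma~\ref{lem:step}, this adds at most $\delta/2$ to the regret bound. The density $\pi_t$ depends on past losses but not on past plays, so errors in the plays do not propagate. The losses are $1$-Lipschitz. It therefore suffices, in each round, to output a point of $\cS$ within $\delta/(2T)$ of $\theta_t$, with failure probability at most $\delta/T$.

Now $\theta_t$ is the mean of $\hat z_t\in\cS$ when $a\sim\pi_t$ and the signs are uniform. By Hoeffding's inequality, an average of polynomially many independent copies is accurate enough. It remains to sample from $\pi_t$ with inverse polynomial total variation error $\tau$.

For fixed signs, the bracket in \eqref{eq:U} is jointly concave in $(a,z)$. Maximizing over the convex set $\cZ$ and averaging over signs both preserve concavity in $a$. Hence $\log\pi_t$ is concave. It is also $1$-Lipschitz for $\|\cdot\|_1$. Since $\|z\|_1\le m$, we have $\pi_t\le e^{2m}p$. So the mass of $\pi_t$ outside $[-L,L]^m$ is at most $\tau$ when $L=2m+\log(m/\tau)$.

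On a cube, a density with a concave Lipschitz logarithm can be sampled within total variation $\tau$ by a Metropolis walk \cite{ak}. The number $S$ of steps is polynomial in the dimension, the side length, the Lipschitz constant and $1/\tau$. The walk uses the density only through differences of $U_t$ in its acceptance probabilities.

The sign term in \eqref{eq:U} has absolute value at most $3m$. So polynomially many solver calls estimate $U_t(a)$ within $\tau/S$, with failure probability at most $\tau/S$. Coupling the acceptance decisions shows that using these estimates changes the output law by $O(\tau)$. \qed

\paragraph{Proof of Corollary~\ref{cor:ls}:}
The losses are $1$-Lipschitz and $1$-exp-concave on $[0,1]$, so the algorithm has regret at most $C\Gamma(\cZ)$. Suppose that some learner has regret at most $R>0$ for one fixed order. Let $\cZ'=\frac14+\frac12\cZ$. By convexity, $\cZ'\subset\cZ\cap[\frac14,\frac34]^T$. Put $r^2=32R$.

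The labels $y_t=\mu_t+\epsilon_t/4$ with $\mu\in\cZ'$ give $R\ge b(\cZ',r)/4-r^2/2$. Hence $b(\cZ',r)\le68R$.

Let $\hat z_t$ be $\theta_t$ clipped to $[\frac14,\frac34]$. Let the labels be Bernoulli, with conditional mean $z_t$ under $P_z$ and $\hat z_t$ under $Q$. For $z\in\cZ'$, the regret bound gives $\bbE_{P_z}\|\hat z-z\|^2\le\bbE_{P_z}\|\theta-z\|^2\le2R$. Bounding each conditional relative entropy by the $\chi^2$ divergence gives $\KL(P_z\|Q)\le\frac{16}3\cdot2R$. By Lemma~\ref{lem:fano}, $\log N(\cZ',r)\le64R$. Therefore $\Gamma(\cZ)\le2\Gamma(\cZ')\le264R$.

The monotone functions on a partial order form a polytope with $O(T^2)$ constraints, so the offline problems are convex quadratic programs. For a total order, $\log N(r)\le C\sqrt T/r$ \cite[Theorem 2.7.5]{vdvw}. Dudley's bound $b(r)\le C\int_0^r\sqrt{\log N(s)}\,ds$ then gives $b(r)\le CT^{1/4}\sqrt r$. Take $r=T^{1/6}$. \qed

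\medskip
The next two proofs share two tools.

\emph{Hedging.} Let $\phi_T(u_1,\dots,u_T)$ be bounded, with each $u_t$ in a ball centered at the origin. Recursively, let $\phi_{t-1}$ be the value at $u_t=0$ of the least concave majorant of $\phi_t$ in its last argument. This value is the supremum of $\bbE\phi_t$ over finitely supported centered laws of $u_t$. Hence $\phi_0$ is the supremum of $\bbE\phi_T$ over finitely supported martingale difference sequences in the ball. A supergradient at the origin gives a vector $w_t$, depending only on $u_1,\dots,u_{t-1}$, such that
\begin{equation}\label{eq:hedge}
\phi_t\le\phi_{t-1}+\ip{w_t}{u_t}\qquad\text{for all }u_t\text{ in the ball}.
\end{equation}

\emph{Projection} \cite{cutkosky}. Given $x_t\in\bbR^n$, play its Euclidean projection $\theta_t$ onto $\cS$, and let $g=\nabla f_t(\theta_t)$. Let $\nu$ be the unit vector along $x_t-\theta_t$, or zero if $x_t\in\cS$. Put $\tilde g_t=g+\max\{0,-\ip g\nu\}\nu$. Then $\|\tilde g_t\|\le1$ and $\ip{\tilde g_t}{\nu}\ge0$. Also $\ip{\nu}{\theta_t-z_t}\ge0$ for $z_t\in\cS$. Consequently
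\begin{equation}\label{eq:proj}
\ip{\nabla f_t(\theta_t)}{\theta_t-z_t}\le\ip{\tilde g_t}{x_t-z_t}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:mart}:}
On the losses $-\log(1+\ip{u_t}{\theta})$, a learner with regret at most $R$ satisfies
\[
\max_{z\in\cZ}\prod_t(1+\ip{u_t}{z_t})\le e^R\prod_t(1+\ip{u_t}{\theta_t}).
\]
The last product has mean one, so $W(\cZ)\le e^R$.

Conversely, apply hedging on $B(0,1/2)$ with $\phi_T$ equal to the left side above. Every $\phi_t$ is positive. Put $x_t=w_t/\phi_{t-1}$. By \eqref{eq:hedge}, $0<\phi_t\le\phi_{t-1}(1+\ip{u_t}{x_t})$ on the whole ball, which forces $\|x_t\|\le2$. Play the projection of $x_t$, and continue with $u_t=-\tilde g_t/(4+\ip{\tilde g_t}{x_t})$, which has norm at most $1/2$. Concavity of $e^{-f_t/4}$ and \eqref{eq:proj} give
\[
e^{(f_t(\theta_t)-f_t(z_t))/4}\le1+\tfrac14\ip{\tilde g_t}{x_t-z_t}=\frac{1+\ip{u_t}{z_t}}{1+\ip{u_t}{x_t}}.
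\]
Multiplying over $t$ yields $e^{\cR_d(z)/4}\le\phi_T/\prod_t(1+\ip{u_t}{x_t})\le\phi_0=W(\cZ)$. \qed

\paragraph{Proof of Theorem~\ref{thm:tensor}:}
We first bound the covering number. Let $P\subset\cZ$ be a maximal set with pairwise distances above $5r$. For a uniformly random orthonormal basis $e_1,\dots,e_n$,
\[
\bbE\sum_j\|ze_j\|_K^2=\bbE\|z\xi\|_K^2\le1.
\]
So for some basis, at least half of the points of $P$ satisfy $\sum_j\|ze_j\|_K^2\le2$. For such a point, let $k_j=\lceil\sqrt n\,\|ze_j\|_K\rceil$. Then $(\sum_jk_j^2)^{1/2}\le\frac52\sqrt n$, and there are at most $\binom{4n}n\le16^n$ such vectors of nonnegative integers. Given this vector, $ze_j$ lies within $k_jr/\sqrt n$ of one of $N(K,r)$ points. So $z$ lies within $5r/2$ of one of $(16N(K,r))^n$ points, and each of these serves at most one element of $P$. Hence
\[
N(\cZ,5r)\le2\,(16N(K,r))^n.
\]

Now fix $A=\cZ\cap B(\mu,5r)$ with $\mu\in\cZ$. On $\bbR^T$, let $|v|=\max\{\|v\|_K,\|v\|/r\}$, and let $|\cdot|_*$ be the dual norm. For $z\in A$ we have $\bbE_\xi|(z-\mu)\xi|^2\le4+25$.

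Let $u_t$ be finitely supported martingale differences in $B(0,1)$. For each fixed $\xi$, let $c_t(\xi)$ be $\|u_t\|\,\mathrm{sign}\ip{u_t}{\xi}$ minus its conditional mean given the past. Then $u_t=\sqrt{\pi/2}\;\bbE_\xi[c_t(\xi)\xi]$, and the $c_t(\xi)$ are martingale differences in $[-2,2]$. By convexity, replacing them with $2\sigma_t$ for independent signs $\sigma_t$, from last to first, can only increase $\bbE|c(\xi)|_*^2$. Kahane's inequality $\bbE|\sigma|_*^2\le2(\bbE|\sigma|_*)^2$ \cite{lo94} then gives $\bbE|c(\xi)|_*^2\le8\,b(K,r)^2$. By duality and Cauchy--Schwarz,
\[
\bbE\max_{z\in A}\sum_t\ip{u_t}{z_t}
=\sqrt{\tfrac\pi2}\;\bbE\max_{z\in A}\bbE_\xi\ip{c(\xi)}{(z-\mu)\xi}
\le\sqrt{\tfrac\pi2\cdot29\cdot8}\;b(K,r)\le20\,b(K,r).
\]

Apply hedging to $\phi_T=\max_{z\in A}\sum_t\ip{u_t}{z_t}$. Play the projection of $x_t=w_t$, and continue with $u_t=-\tilde g_t$. By \eqref{eq:hedge} and \eqref{eq:proj}, the regret against $A$ is at most $\phi_0\le20\,b(K,r)$. Aggregating over the cover completes the proof. \qed

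\paragraph{Proof of Corollary~\ref{cor:k}:}
Implied constants depend only on $k$. The claimed rate is $n(\log T+h)$, and the hypothesis gives $V\le T^k$.

For the upper bound, let $\tau(v)$ be the infimum of $\int|\omega^{(k)}|$ over smooth scalar functions with $\omega(t/T)=v_t$. Set $\|v\|_K=\frac12(\|v\|/\sqrt T+\tau(v)/V)$. Minkowski's inequality verifies the hypothesis of Theorem~\ref{thm:tensor}. The functions with $|\omega|\le1$ and $\int|\omega^{(k)}|\le1$ have empirical $L_2$ entropy $O(s^{-1/k})$ at scale $s$ \cite{mvdg}. Splitting off the Taylor polynomial of degree $k-1$ at the origin, we obtain
\[
\log N(K,r)\lesssim(V\sqrt T/r)^{1/k}+\log(2+T^{k+1}/r).
\]
At $r=n\sqrt{1+h}$ this is $O(h+\log T)$, and Dudley's bound gives $b(K,r)\lesssim r\sqrt{h+\log T}$. Theorem~\ref{thm:tensor} yields the upper bound.

For the lower bound, let a learner have regret at most $R$. The class contains all constant sequences, so a volume comparison gives $\log N(r)\ge n\log(\sqrt T/r)$. By Lemma~\ref{lem:exp},
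\[
6R\ge\frac n2\log\frac{T}{384nR}.
\]
Since $T\ge C_kn^3$, this forces $R\gtrsim n\log T$.

It remains to show $R\gtrsim nh$ when $h\ge1$. Split $[0,1]$ into $H=\lfloor h\rfloor$ equal intervals. On each one, place a rescaled copy of a fixed smooth bump, with height $A=cn\sqrt{H/T}$, multiplied by an arbitrary unit vector. For a small constant $c$, these paths stay in $\cS$ and satisfy $\int\|\zeta^{(k)}\|=O(AH^k)\le V$. The sampled sequences lie in $B(0,A\sqrt T)$, and each interval contains of order $T/H$ sample points. Align each unit vector with the bump-weighted sum of the $\epsilon_t$ on its interval. Kahane's inequality gives $b(A\sqrt T)\ge c'A\sqrt{nHT}$, where $c'>0$ does not depend on $c$. By \eqref{eq:width},
\[
R\ge\Big(\frac{c'c}{32}-\frac{c^2}{256}\Big)nH,
\]
which is of order $nh$ once $c$ is small enough. \qed

\end{document}
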